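\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bi}{\bm{i}}
\newcommand{\Vote}{\textnormal{\textsc{Vote}}}
\newcommand{\Wait}{\textnormal{\textsc{Wait}}}

\title{Short Proofs of Identity-Testing and Sampling\\ for Mixtures of ATE Distributions}
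\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of distributions satisfying \emph{approximate tensorization of entropy} (ATE) need not satisfy ATE. Gay, He, Kocurek, and O'Donnell~\cite{GHKO} showed that such mixtures can still be identity-tested with coordinate conditional samples, and sampled by Glauber dynamics started from data. We give short, self-contained proofs.
\begin{enumerate}
\item We prove the identity-testing theorem in full, and save a logarithmic factor. Our tester runs a list of random walks and accepts if they all stop in time. It needs no confidence amplification, no union bound, and no tester from the literature.
\item We prove the sampling theorem with no concentration input beyond the Chernoff bound for a coin. We obtain the stated bounds under ATE on every alphabet, and under a modified log-Sobolev inequality on the binary alphabet. In the remaining case, a modified log-Sobolev inequality on a larger alphabet, one step of the original argument fails. There we prove the theorem with an extra factor $O(\log n)$ in the time.
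\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Approximate Tensorization of Entropy}

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. For $x\in\Sigma^n$, the \emph{line} $x_{\setminus i}$ consists of the $|\Sigma|$ points that agree with $x$ outside coordinate $i$. We write $\nu|_{x_{\setminus i}}$ for a distribution $\nu$ conditioned on this line. Logarithms are natural, and $\Ent_\nu[f]=\E_\nu[f\log f]-\E_\nu[f]\log\E_\nu[f]$.

\begin{definition}
For a distribution $\nu$ on $\Sigma^n$, put
\[
\calL_\nu[f]=\sum_{i=1}^n\E_{\bx\sim\nu}\Ent_{\nu|_{\bx_{\setminus i}}}[f],
\qquad
\calC_\nu[f]=\sum_{i=1}^n\E_{\bx\sim\nu}\Cov_{\nu|_{\bx_{\setminus i}}}(f,\log f).
\]
Let $c^*\ge1$. We say that $\nu$ satisfies \emph{$c^*$-ATE} if $\Ent_\nu[f]\le c^*\calL_\nu[f]$ for all $f\ge0$. It satisfies the \emph{modified log-Sobolev inequality} $\frac1{c^*n}$-MLSI if $\Ent_\nu[f]\le c^*\calC_\nu[f]$ for all $f>0$.
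\end{definition}

Jensen's inequality gives $\calL_\nu\le\calC_\nu$, so ATE is the stronger property. It is useful in the following two tasks.

\paragraph{Identity-Testing.}
A tester knows $\mu$ and must decide whether an unknown $\pi$ equals $\mu$ or has $\KL\pi\mu\ge\eps$. It may call the \emph{General Oracle}, which returns a sample from $\pi$, and the \emph{Coordinate Oracle}, which on input $(x,i)$ returns a sample from $\pi|_{x_{\setminus i}}$. We call $\mu$ \emph{$\eta$-balanced} if every $\mu|_{x_{\setminus i}}$ gives every point of its line probability at least $\eta>0$. Such a $\mu$ has full support, and $\eta\le1/2$. Blanca, Chen, \v{S}tefankovi\v{c}, and Vigoda~\cite{BCSV} showed that $\widetilde O(n/\eps)$ calls suffice when $\mu$ is balanced and satisfies ATE.

\paragraph{Sampling.}
One step $P$ of the \emph{Glauber dynamics} for $\mu$ moves from $x$ to a sample from $\mu|_{x_{\setminus\bi}}$, where $\bi\in[n]$ is uniform. The continuous-time chain is $P_t=e^{t(P-I)}$. If $\mu$ satisfies $\frac1{c^*n}$-MLSI, then $\KL{\pi P_t}\mu$ decays exponentially at rate at least $1/(c^*n)$.

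\subsection{Mixtures of ATE Distributions and Our Results}

From now on $\mu=\sum_{a=1}^k\rho(a)\mu_a$ is a mixture on $\Sigma^n$. We write $\rho^*=\min_a\rho(a)>0$, and $\mu_{\min}$ for the least nonzero value of $\mu$. A tester is given the weights and the components. Our main result is a simpler proof of the identity-testing theorem of~\cite{GHKO}, in the following sharper form.

\begin{theorem}\label{thm:test}
Suppose $\mu$ is $\eta$-balanced and every $\mu_a$ satisfies $c^*$-ATE. Let $M=c^*n\log(1/\eta)/\eps$. Then $\mu$ has an identity-tester that errs with probability at most $1/9$ and always makes at most
\[
O\left(\sqrt{|\Sigma|}\cdot M\log(2+M)+\frac{\sqrt k\,\log(1/\rho^*)}{\eps}\right)
\]
calls to the two oracles.
\end{theorem}

Theorem~5 of~\cite{GHKO} has the product $\log^2(c^*n/\eps)\cdot\log\log(1/\eta)$ in place of our factor $\log(2+M)=O(\log(c^*n/\eps)+\log\log(1/\eta))$. (As usual, logarithmic factors in these bounds are read as being at least $1$.) So Theorem~\ref{thm:test} implies it for all parameters.

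The proof in~\cite{GHKO} imports a Hellinger tester and a Hellinger--KL comparison. It amplifies the resulting test until a union bound over all sampled lines is affordable, and it integrates over a random accuracy parameter. We avoid these steps by never allowing an individual test to reject. On each line we repeat a crude test until its favorable votes are in the majority. If $\pi=\mu$, a wrong vote only costs time. If the line is bad, then with constant probability the repetition never ends. The tester therefore rejects exactly when it runs out of time. The crude test needs only Chebyshev's inequality, and we include its proof.

The entropy inequality behind Theorem~\ref{thm:test} also gives the sampling theorem.

\begin{theorem}\label{thm:sample}
Let $\bm\pi$ be the empirical distribution of $m\ge9(k+\log(1/\delta))/\eps$ independent samples from $\mu$, and let $t\ge0$ satisfy $t\ge\tau\log\bigl(4\log(1/\mu_{\min})/\eps\bigr)$. Then $\KL{\bm\pi P_t}\mu\le\eps$ with probability at least $1-\delta$, in each of these cases:
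\begin{enumerate}
\item[(i)] every $\mu_a$ satisfies $c^*$-ATE, and $\tau=c^*n$;
\item[(ii)] every $\mu_a$ satisfies $\frac1{c^*n}$-MLSI, $|\Sigma|=2$, and $\tau=c^*n$;
\item[(iii)] every $\mu_a$ satisfies $\frac1{c^*n}$-MLSI, and $\tau=12c^*n\log(en)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
Theorem~4 of~\cite{GHKO} states case (iii) with $\tau=O(c^*n)$. We do not prove or refute that bound. The argument in the arXiv version of~\cite{GHKO} (proof of Lemma~18) relies on $\calC_\mu\ge\sum_a\rho(a)\calC_{\mu_a}$, and derives it from the formula for the Dirichlet form on two-point lines. This inequality is false for $|\Sigma|=3$. Take $n=1$ and $f=(1,4,9)$, and mix the uniform distribution on $\{1,3\}$ equally with the point mass at $2$. The law of total covariance gives
\[
\calC_\mu[f]-\sum_a\rho(a)\calC_{\mu_a}[f]=\tfrac14(5-4)(\log3-\log4)<0.
\]
So that argument covers case (ii). We treat case (iii) in Appendix~\ref{app}, on which nothing else depends.
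\end{remark}

\subsection{Related Work in Testing}

The reduction to random lines is due to~\cite{BCSV}, who also prove an $\Omega(n/\eps)$ lower bound for the uniform distribution on $\{0,1\}^n$. The additional test of posterior labels is due to~\cite{GHKO}, and so is the statement of Lemma~\ref{lem:key}. Theirs is the only earlier proof for mixtures that we know of. They obtain the lemma from two applications of the chain rule and a homogeneity calculation. We use instead the variational formula for entropy, as in the perturbation argument of Holley and Stroock~\cite{HS}.

Our stopping rule is a one-sided version of Wald's sequential test~\cite{Wald}. Such rules are well known in the search for a biased coin among many~\cite{CK,MTN,JHR,LV}. Spending effort proportional to $1/j$ on the $j$th line is a form of Levin's work investment strategy (see~\cite{Gol,BRY}), and it discretizes the random threshold of~\cite{GHKO}. Their tester also has a cap on its calls, as a safeguard; in ours the cap does all of the rejecting. Our crude test uses a weighted $\chi^2$ statistic in the style of~\cite{ADK,DKW,BOW}, with weights chosen so that it controls KL-divergence directly.

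\subsection{Related Work in Sampling}

Data-based initialization was analyzed by Koehler and Vuong~\cite{KV}, by Koehler, Lee, and Vuong~\cite{KLV}, and by Huang, Mohanty, Rajaraman, and Wu~\cite{HMRW}. Our proof keeps the outline of~\cite{GHKO}: integrate a weak functional inequality as in~\cite{HMRW}, and then pass to a multinomial by convexity. We do the second step with a single coupling. We also replace Agrawal's moment generating function bound~\cite{Agr} by a cruder one that takes a few lines. The reduction from multinomials to binomials used there appears in~\cite{MJTNW,Agr}.

\section{A Variational Formula for Entropy}\label{sec:entropy}

Let $\phi(u,v)=u\log(u/v)-u+v\ge0$, with $\phi(0,0)=0$. Expanding the definitions gives the following standard identity.

\begin{fact}\label{fact:var}
For $f\ge0$ and a constant $v>0$, we have $\E_\nu[\phi(f,v)]=\Ent_\nu[f]+\phi(\E_\nu[f],v)$. Hence $\Ent_\nu[f]\le\E_\nu[\phi(f,v)]$, with equality at $v=\E_\nu[f]$.
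\end{fact}

This upper bound is linear in $\nu$, so it can be averaged over a mixture.

Let $\pi$ be supported within the support of $\mu$. On that support define
\[
f(x)=\frac{\pi(x)}{\mu(x)},\qquad g_i(x)=\E_{\mu|_{x_{\setminus i}}}[f]=\frac{\pi(x_{\setminus i})}{\mu(x_{\setminus i})}.
\]
To \emph{label} a point $x$ is to output $a\in[k]$ with probability $\rho(a)\mu_a(x)/\mu(x)$. Let $\rho_\pi$ be the law of the label of $\bx\sim\pi$. Then $\rho_\mu=\rho$ and $\E_{\mu_a}[f]=\rho_\pi(a)/\rho(a)$. Averaging the definition of $\Ent_{\mu_a}[f]$ over $a$ therefore gives
\begin{equation}\label{eq:chain}
\sum_a\rho(a)\Ent_{\mu_a}[f]=\KL\pi\mu-\KL{\rho_\pi}\rho.
\end{equation}

\begin{lemma}\label{lem:key}
If every $\mu_a$ satisfies $c^*$-ATE, then
\[
\KL\pi\mu-\KL{\rho_\pi}\rho\ \le\ c^*\calL_\mu[f]\ =\ c^*\sum_{i=1}^n\E_{\bx\sim\pi}\KL{\pi|_{\bx_{\setminus i}}}{\mu|_{\bx_{\setminus i}}}.
\]
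\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:var} on each line with $v=g_i$; lines where $g_i=0$ have $f=0$ and contribute nothing. For every $\nu$ supported within the support of $\mu$, this gives $\calL_\nu[f]\le\sum_i\E_\nu[\phi(f,g_i)]$, with equality for $\nu=\mu$. So by ATE, the left side of~\eqref{eq:chain} is at most
\[
c^*\sum_a\rho(a)\sum_i\E_{\mu_a}[\phi(f,g_i)]=c^*\sum_i\E_\mu[\phi(f,g_i)]=c^*\calL_\mu[f].
\]
Finally, $\E_\mu[\phi(f,g_i)]=\E_\pi[\log(f/g_i)]$ because $\E_\mu[f]=\E_\mu[g_i]$, and on each line $f/g_i$ is the density of $\pi|_{x_{\setminus i}}$ with respect to $\mu|_{x_{\setminus i}}$.
\end{proof}

\section{Identity-Testing with Coordinate Conditional Sampling}

\paragraph{Proof Overview.}
By Lemma~\ref{lem:key}, if $\pi$ is far from $\mu$, then either its labels are far from $\rho$ or a random line has noticeable divergence on average. In the second case we do not know whether a few lines are very bad or many are slightly bad, so we examine the $j$th random line at accuracy $j\theta$. The tail-sum formula shows that some line is likely to be bad at its own accuracy, and the total cost is a harmonic sum.

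We use one subroutine, constructed in Section~\ref{sec:wait}.

\begin{lemma}\label{lem:wait}
Let $q$ be a known distribution on $d$ points, each of probability at least $\eta$. Let $\theta>0$ and $s=500\sqrt d\log(e/\eta)/\theta$. There is a procedure $\Wait(p,q,\theta)$, drawing samples from an unknown distribution $p$ on the same points, such that:
\begin{enumerate}
\item If $p=q$, it halts almost surely and draws at most $2.5s$ samples in expectation.
\item If $\KL pq\ge\theta$, it halts with probability at most $1/9$.
\end{enumerate}
Almost surely, if it does not halt then it draws infinitely many samples.
\end{lemma}

Set
\[
\theta=\frac{\eps}{8c^*n},\qquad J=\left\lfloor\frac{\log(1/\eta)}\theta\right\rfloor,\qquad
s_0=\frac{500\sqrt k\log(e/\rho^*)}{\eps/2},\qquad
s_j=\frac{500\sqrt{|\Sigma|}\log(e/\eta)}{j\theta}\quad(j\ge1).
\]
Thus $s_j$ is the value of $s$ in round $j$ below.

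\begin{algo}\label{alg}
Run the following rounds, and reject as soon as they ask for more than $T=10J+25\sum_{j=0}^Js_j$ oracle calls in total.
\begin{enumerate}
\item Round $0$: run $\Wait(\rho_\pi,\rho,\eps/2)$, sampling $\rho_\pi$ by labeling outputs of the General Oracle.
\item Rounds $j=1,\dots,J$: draw a fresh $\bx\sim\pi$ and a uniform $\bi\in[n]$, and run $\Wait(\pi|_{\bx_{\setminus\bi}},\mu|_{\bx_{\setminus\bi}},j\theta)$ with the Coordinate Oracle.
\item Accept.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Since $J\le8M$ and $\sum_{j=1}^J1/j=O(\log(2+M))$, the budget $T$ has the claimed size. (If $k\ge2$ then $\log(e/\rho^*)=O(\log(1/\rho^*))$, and if $k=1$ then $s_0=O(M)$.) For correctness, view the rounds as independent experiments, each run without a budget. The algorithm accepts exactly when all of them halt and together make at most $T$ calls.

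Suppose $\pi=\mu$. By Lemma~\ref{lem:wait} all rounds halt, and the expected number of calls is at most $J+2.5\sum_js_j=T/10$. By Markov's inequality we reject with probability at most $1/10$.

Suppose $\KL\pi\mu\ge\eps$. If $\KL{\rho_\pi}\rho\ge\eps/2$, then round $0$ halts with probability at most $1/9$. Otherwise, let $\bm Y=\KL{\pi|_{\bx_{\setminus\bi}}}{\mu|_{\bx_{\setminus\bi}}}$ for $\bx\sim\pi$ and uniform $\bi$. Lemma~\ref{lem:key} gives $\E[\bm Y]\ge\eps/(2c^*n)=4\theta$, and balancedness gives $\bm Y\le\log(1/\eta)$. Hence
\[
\sum_{j=1}^J\Pr[\bm Y\ge j\theta]=\E\lfloor\bm Y/\theta\rfloor\ge3.
\]
The probability that rounds $1,\dots,J$ all halt is therefore at most
\[
\prod_{j=1}^J\Bigl(1-\tfrac89\Pr[\bm Y\ge j\theta]\Bigr)\le e^{-8/3}<\tfrac19.\qedhere
\]
\end{proof}

\begin{remark}
As in~\cite{BCSV,GHKO}, the queried lines are random and can be drawn in advance. Only the number of calls per line is adaptive. The tester uses $\mu$ only to compute label probabilities and conditional probabilities on lines.
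\end{remark}

\subsection{Proof of Lemma~\ref{lem:wait}}\label{sec:wait}

Let $L=\log(e/\eta)$, $\kappa=\theta/(dL^2)$, and $w_b=q_b+\kappa$. The procedure $\Vote$ draws two independent batches of $\mathrm{Poisson}(s)$ samples from $p$. If $\bm N_b$ and $\bm N'_b$ count the symbol $b$ in the two batches, it computes
\[
\bm Z=\sum_b\frac{(\bm N_b/s-q_b)(\bm N_b'/s-q_b)}{w_b}.
\]
It returns $+1$ if $\bm Z<\theta/8$, and $-1$ otherwise.

\begin{lemma}\label{lem:vote}
$\Vote$ returns $+1$ with probability at least $0.9$ if $p=q$, and with probability at most $0.1$ if $\KL pq\ge\theta$.
\end{lemma}

\begin{proof}
The $2d$ counts are independent, and $\bm N_b,\bm N_b'$ are Poisson with mean $sp_b$. So both factors in the $b$th term have mean $u_b=p_b-q_b$ and variance $v_b=p_b/s$. Put $\Delta=\sum_bu_b^2/w_b$ and $R=\|v/w\|_2$, with entrywise division. Then
\[
\E[\bm Z]=\Delta,\qquad\Var[\bm Z]=\sum_b\frac{v_b^2+2v_bu_b^2}{w_b^2}\le R^2+2R\Delta,
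\]
and by the triangle inequality
\[
R\le\frac{\|q/w\|_2+\|u/w\|_2}s\le\frac{\sqrt d+\sqrt{\Delta/\kappa}}s\le\frac{\theta+\sqrt{\theta\Delta}}{500}.
\]
If $p=q$, then $\Delta=0$, and Chebyshev's inequality gives $\Pr[\bm Z\ge\theta/8]\le(8/500)^2$.

Now suppose $\KL pq\ge\theta$. The bound $\log z\le z-1$ gives $\phi(p_b,q_b)\le u_b^2/q_b$. We also have $\phi(p_b,q_b)\le L|u_b|$. Indeed, it is at most $q_b-p_b$ when $p_b\le q_b$, and otherwise it equals $\int_{q_b}^{p_b}\log(z/q_b)\,dz\le Lu_b$. Combining the two bounds,
\[
w_b\,\phi(p_b,q_b)\le u_b^2+\kappa L|u_b|\le2u_b^2+\kappa^2L^2/4.
\]
Dividing by $w_b\ge\kappa$ and summing over $b$ gives $\KL pq\le2\Delta+\theta/4$. Thus $\theta\le4\Delta$, so $R\le6\Delta/500$ and $\Var[\bm Z]\le\Delta^2/40$. By Chebyshev's inequality, $\Pr[\bm Z<\theta/8]\le\Pr[\bm Z<\Delta/2]\le0.1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
$\Wait$ repeats $\Vote$ independently, and halts when the sum of the votes first equals $+1$. Let $\bm S_r$ be the sum of the first $r$ votes, and let $\bm H$ be the number of votes taken.

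If $p=q$, each vote has mean at least $0.8$, so Wald's identity gives $0.8\E[\min(\bm H,r)]\le\E[\bm S_{\min(\bm H,r)}]\le1$ for every $r$. Hence $\E[\bm H]\le5/4$. A vote draws $2s$ samples on average, so by Wald's identity again the expected total is at most $2.5s$.

If $\KL pq\ge\theta$, then $9^{\bm S_r}$ is a nonnegative supermartingale starting at $1$, because $0.1\cdot9+0.9/9=1$. It therefore reaches $9$ with probability at most $1/9$.

The last assertion holds because the batch sizes are i.i.d.\ with positive mean.
\end{proof}

\section{Sampling from Data-Based Initializations}\label{sec:sample}

We first treat the case in which the labels of the samples are all that matters.

\begin{lemma}\label{lem:mgf}
If $\widehat{\bm\rho}$ is the empirical distribution of $m$ independent draws from $\rho$, then
\[
\E\exp\bigl(\tfrac m2\KL{\widehat{\bm\rho}}\rho\bigr)\le3^{k-1}.
\]
\end{lemma}

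\begin{proof}
We induct on $k$; the case $k=1$ is trivial. Let $\bm N$ count the draws equal to $k$, and let primes denote conditioning on $[k-1]$. Then
\[
m\KL{\widehat{\bm\rho}}\rho=\bm W+(m-\bm N)\KL{\widehat{\bm\rho}'}{\rho'},\qquad
\bm W=m\KL{\mathrm{Ber}(\bm N/m)}{\mathrm{Ber}(\rho(k))},
\]
where the second summand is $0$ if $\bm N=m$. Given $\bm N$, the other $m-\bm N$ draws are independent with law $\rho'$, so by induction that summand contributes a factor of at most $3^{k-2}$. The Chernoff bound, applied to each tail of $\bm N$, gives $\Pr[\bm W\ge z]\le2e^{-z}$. Hence $\E[e^{\bm W/2}]\le1+\int_0^\infty e^{-z/2}\,dz=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}, cases (i) and (ii)]
First fix a start $\pi$ with the same support as $\mu$. Let $f$ and $g_i$ be as in Section~\ref{sec:entropy} for the distribution $\pi P_t$, and write
\[
D(t)=\KL{\pi P_t}\mu,\qquad B(t)=\KL{\rho_{\pi P_t}}\rho.
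\]
By reversibility $\partial_tf=\frac1n\sum_i(g_i-f)$, so $D'=-\frac1n\sum_i\E_\mu[(f-g_i)\log f]=-\frac1n\calC_\mu[f]$. We claim that
\begin{equation}\label{eq:ode}
D-B\le c^*\calC_\mu[f]=-\tau D'.
\end{equation}
In case (i) this follows from Lemma~\ref{lem:key} and $\calL_\mu\le\calC_\mu$. In case (ii) each line $x_{\setminus i}$ has two points, so on it $\log f$ is an affine function of $f$ with some slope $\alpha_i(x)\ge0$. Hence $\calC_\nu[f]\le\sum_i\E_\nu[\alpha_i(f-g_i)^2]$ for $\nu=\mu_a$, with equality for $\nu=\mu$. This bound is again linear in $\nu$, so averaging the MLSIs and using~\eqref{eq:chain} gives~\eqref{eq:ode}.

Let $\bm s=\max(0,t-\tau\bm\xi)$, where $\bm\xi$ is a standard exponential variable. Integrating~\eqref{eq:ode},
\begin{equation}\label{eq:int}
D(t)\le e^{-t/\tau}D(0)+\int_0^t\frac{e^{-(t-s)/\tau}}\tau B(s)\,ds
\le e^{-t/\tau}\log(1/\mu_{\min})+\E_{\bm s}[B(\bm s)].
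\end{equation}
By continuity, \eqref{eq:int} holds for every start supported within the support of $\mu$, and in particular for $\bm\pi$. Its first term is at most $\eps/4$ by the choice of $t$.

To bound $\bm V=\E_{\bm s}[B(\bm s)]$, draw one $\bm s$, run an independent copy of the chain from each of the $m$ samples for time $\bm s$, and label the endpoints. Let $\widehat{\bm\rho}$ be the empirical distribution of these labels. Given only $\bm s$, the labels are independent with law $\rho$, because $\mu$ is stationary. Given $\bm s$ and the samples, $\widehat{\bm\rho}$ has mean $\rho_{\bm\pi P_{\bm s}}$. By convexity, $\bm V\le\E[\KL{\widehat{\bm\rho}}\rho\mid\text{samples}]$. So Jensen's inequality and Lemma~\ref{lem:mgf} give $\E[e^{m\bm V/2}]\le3^{k-1}$, and
\[
\Pr[\bm V>\eps/4]\le3^{k-1}e^{-m\eps/8}\le\delta.
\]
Outside this event, $D(t)\le\eps/2$.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

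\subsection{Proof of Theorem~\ref{thm:sample}, Case (iii)}

We apply the MLSIs after one extra Glauber step, which bounds the density from below on each line. Let $\Psi(u,v)=(u-v)\log(u/v)$ and $K=6\log(en)$, so that $\tau=2c^*nK$.

\begin{fact}\label{fact:psi}
If $u,v\ge1/n$, then $\Psi(u,v)\le K(\Psi(u,1)+\Psi(v,1))$.
\end{fact}

\begin{proof}
This is clear if $u$ and $v$ lie on the same side of $1$, so assume $v<1<u$. Put $\alpha=u-1$, $\beta=1-v$, $y=\log u$, and $z=\log(1/v)$. Then $\Psi(u,v)=(\alpha+\beta)(y+z)$. If $\alpha\le\beta$, then $y\le\alpha\le\beta\le z$, so $\Psi(u,v)\le4\beta z=4\Psi(v,1)$. If $\alpha>\beta$, then $y\ge\log(1+\beta)\ge\beta/2$. Also $e^z\ge1+z$ gives $z\le\beta(1+z)\le2y\log(en)$. So $\Psi(u,v)\le K\alpha y=K\Psi(u,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}, case (iii)]
Keep the notation of Section~\ref{sec:sample}, starting again from a $\pi$ with the same support as $\mu$. Let $h=\frac1n\sum_ig_i$, which is the density of $\pi P_tP$, and put
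\[
G(t)=\frac1n\sum_i\Ent_\mu[g_i],\qquad\widetilde B(t)=\KL{\rho_{\pi P_tP}}\rho.
\]
Jensen's inequality gives $0\le G\le D$. Since $\partial_tg_i$ is the $\mu$-average of $h-g_i$ over the line in direction $i$, and $\sum_i(h-g_i)\log h=0$, we have
\[
G'=\frac1n\sum_i\E_\mu[(h-g_i)\log g_i]=-\frac1n\sum_i\E_\mu[\Psi(h,g_i)].
\]

On a line in direction $i$, the function $g_i$ is constant and $h/g_i\ge1/n$. If $\bm y,\bm y'$ are independent samples from $\nu=\mu_a|_{x_{\setminus i}}$, then Fact~\ref{fact:psi} and the homogeneity of $\Psi$ give
\[
\Cov_\nu(h,\log h)=\tfrac12\E[\Psi(h(\bm y),h(\bm y'))]\le K\E_\nu[\Psi(h,g_i)].
\]
Averaging over lines and components yields $\sum_a\rho(a)\calC_{\mu_a}[h]\le-nKG'$. So the MLSIs and~\eqref{eq:chain}, applied to $h$, give $\Ent_\mu[h]\le\widetilde B-c^*nKG'$. On the other hand, the convexity of $u\log u$ gives
\[
\Ent_\mu[h]\ge D+\E_\mu[(h-f)(1+\log f)]=D+D'.
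\]
Since $D'\le0$ and $c^*nK\ge1$, the function $F=(D+G)/2$ satisfies
\[
F\le D\le\widetilde B-D'-c^*nKG'\le\widetilde B-\tau F'.
\]

This is the differential inequality~\eqref{eq:ode} with $F$ and $\widetilde B$ in place of $D$ and $B$, and $F(0)\le\log(1/\mu_{\min})$. The rest of the proof in Section~\ref{sec:sample} now applies, with each chain taking one extra step of $P$ before it is labeled; this step preserves stationarity. It shows that $F(t)\le\eps/2$ with probability at least $1-\delta$, and then $D(t)\le2F(t)\le\eps$.
\end{proof}

\end{document}
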